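# Transporting Experimental Results to Unlabeled Mixtures: A Complete Algorithm for Regular Selection Patterns, and the Order of the Minimax Bias in DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of transportability describes a target population by one causal model. This article treats targets made of arbitrarily many unlabeled subpopulations, each differing from the experimental population within one of several known sets of mechanisms, called patterns. For positive models with countable domains, we identify a graphical structure, the *s-weave*, that prohibits transport. We prove that it is the only obstacle when the patterns are *regular*, a condition that constrains them only where hidden confounders reach the treatments or variables acting solely through them. A complete algorithm for this case returns the transport formula. The formula may require subtraction, and the decision problem is coNP-complete. For directed acyclic graphs (DAGs), with mechanisms that deviate from the source by known relative amounts of at most one, we also determine the minimax bias of every effect $P^*(\mathbf y\mid do(\mathbf x))$, up to factors depending only on the number of variables. The answer is a bottleneck-path formula, which extends the order of the classical confounding bound to every DAG.

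## 1 Introduction

Bareinboim and Pearl [1] observe at the outset that a group under study is usually only one part of the population for which a policy is intended. The other parts need not resemble one another. Some patients choose treatment differently, others metabolize it differently, and the records seldom say who is who.

The selection diagrams of [1, 2] mark the mechanisms that may change and then assign one new mechanism to each marked variable. Later completeness results allow several sources, but still describe the target in this way [3]. When mechanisms vary within the target, membership in a subpopulation becomes a hidden confounder. Ignoring it produces bias. Drawing it as a parent of every marked variable is safe, but discards what is known about which changes occur together.

We determine when that knowledge permits transport, for discrete variables and regular patterns (Definition 3). Regularity holds for all patterns in diagrams without hidden variables, and for a single pattern in any diagram. For DAGs with bounded deviations, we also determine the order of the error that remains when exact transport is impossible.

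Section 2 gives three examples and Section 3 defines the problem. Section 4 presents the obstruction, Section 5 the algorithm, and Section 6 the minimax bias. Section 7 discusses related work, and Section 8 concludes.

## 2 Motivation

We write $P$ for probabilities in the source and $P^*$ for probabilities in the target.

**Example 1.** *The diagram is $X\to Y$. One part of the target chooses treatment by an unknown law $a(x)$ and responds as the source does. The other chooses treatment as the source does and responds by an unknown law $b(y\mid x)$. Their shares $\pi$ and $1-\pi$ are unknown.*

Here $P^*(x,y)=\pi a(x)P(y\mid x)+(1-\pi)P(x)b(y\mid x)$. Membership affects both variables, so the usual diagram is the non-transportable s-bow of [1]. Nevertheless, substitution shows that

$$P^*(y\mid do(x))=P(y\mid do(x))+\frac{P^*(x)}{P(x)}\Big[P^*(y\mid x)-P(y\mid do(x))\Big].\tag{1}$$

**Example 2.** *The diagram is $X\to Z_1\to\cdots\to Z_k\to Y$. Each subpopulation differs from the source within one of $\{X,Y\},\{Z_1,Y\},\dots,\{Z_k,Y\}$.*

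The effect of $X$ on $Y$ is not transportable, but it becomes transportable if any one of these sets is ruled out. It is therefore not enough to examine the subpopulations in pairs, or in groups of any fixed size.

**Example 3.** *The diagram has arrows $X\to Z\to Y_1$ and $W\to Y_2$, and a hidden confounder $Z\leftrightarrow W$. Subpopulations differ from the source within $\{X,Y_1,Y_2\}$ or within $\{W,Y_1,Y_2\}$.*

The effect on each outcome is transportable, but the effect on the pair is not. This happens although the only child of $X$ has the same mechanism everywhere.

All three verdicts follow from the results below. Our contributions are as follows.

- We give a graphical condition that is necessary for transportability over countable domains, and sufficient for regular patterns.
- For regular patterns, we construct the transport formula and settle the complexity of deciding whether one exists.
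- For DAGs with bounded deviations, we give the minimax bias up to factors depending on the number of variables, together with a formula attaining that order.

## 3 Preliminaries

Let $G$ be an acyclic diagram on nodes $\mathbf V$, with directed and bidirected edges. A *model* has a hidden variable for each bidirected edge and a private noise for each node, all independent. The *mechanism* of a node consists of its private noise law and a function of its parents, its adjacent hidden variables and that noise. Observed variables have finite or countably infinite domains.

We write $t_v$ for a value of node $v$ and $G[C]$ for the subgraph induced by $C$. The *c-components* of a graph are its connected components under bidirected edges. The *c-factor* of $C$ is

$$Q[C]=P(t_C\mid do(t_{\mathbf V\setminus C})),\qquad Q[\emptyset]=1.$$

All models are assumed *positive*, meaning that all their c-factors are positive.

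Fix disjoint sets $\mathbf X$ and $\mathbf Y$. Let $A$ be the set of ancestors of $\mathbf Y$ in $G$, and let $D$ be the set of ancestors of $\mathbf Y$ in $G[\mathbf V\setminus\mathbf X]$. Both include $\mathbf Y$. A node outside $D$ with a child in $D$ belongs to $\mathbf X$.

**Lemma 1** (Tian and Pearl [4]). *In a positive model:*

1. *$Q[C]$ depends only on the values of $C$ and its parents.*
2. *$Q[C]$ is the product of the c-factors of the c-components of $G[C]$, and each of these is computable from $Q[C]$.*
3. *If $v\in C$ has no child in $C$, then $\sum_{t_v}Q[C]=Q[C\setminus v]$.*
4. *$Q[A]=P(t_A)$, and $Q[D]=P(t_D\mid do(\mathbf x))$ when evaluated at $\mathbf X=\mathbf x$.*

The lemma also holds when hidden variables have more than two children.

**Definition 1** (Mixed target). *Let $\mathcal K$ be a nonempty family of subsets of $\mathbf V$, called patterns. A stratum with pattern $K$ is a model that agrees with the source except possibly in the mechanisms of $K$. In particular, the hidden variables on bidirected edges keep their law. A mixed target is a finite mixture of strata with patterns in $\mathcal K$, and its observational and interventional distributions are the corresponding mixtures.*

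Any number of strata may have the same pattern. Their mechanisms and weights are unknown.

**Definition 2** (Transportability). *The effect $P^*(\mathbf y\mid do(\mathbf x))$ is transportable under $(G,\mathcal K)$ if, over all sources and mixed targets, it is a function of $P^*(\mathbf V)$ and the observational and interventional distributions of the source.*

Call the c-components of $G[D]$ *blocks*. A block is *exposed* if a bidirected edge joins it to $A\setminus D$, and *sheltered* otherwise.

**Definition 3** (Regularity). *The family $\mathcal K$ is regular if each exposed block meets every pattern or meets none.*

Regularity places no restriction on the patterns in sheltered blocks or outside $D$.

## 4 Characterizing transportability to mixed targets

For a union of blocks $B$, let $\mathcal K_B$ be the set of patterns that meet *every* block in $B$.

**Definition 4** (s-weave). *An s-weave is a pair $(B,F)$, where $B$ is a nonempty union of blocks and $B\subseteq F\subseteq\mathbf V$, such that:*

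1. *$F\not\subseteq D$;*
2. *every node of $F$ has a directed path to $B$ within $F$;*
3. *every c-component of $G[F]$ meets some pattern in $\mathcal K_B$.*

Conditions 1 and 2 force $F$ to contain a treatment. If $\mathcal K=\{\{s\}\}$, then $B$ is the block containing $s$ and $F$ is a single c-component, so we recover the s-hedge of [1]. In general $F$ has many c-components, which different subpopulations link to $B$.

In Example 2, $(\{Y\},\mathbf V)$ is an s-weave. In Example 3, $(\{Y_1,Y_2\},\mathbf V)$ is one.

**Theorem 1.** *For any family $\mathcal K$, an s-weave implies that the effect is not transportable over countable domains. This remains true if the entire source model is known and each pattern has a known positive share of the target.*

*Proof.* See the Appendix. ∎

The next section proves the converse for regular families.

## 5 A complete algorithm for regular patterns

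For a stratum $\omega$, put $L^\omega[C]=Q^\omega[C]/Q[C]$, and let $L^*[C]$ be its average over the target. The data give $L^*[A]=P^*(t_A)/P(t_A)$. We need $L^*[D]$, because

$$P^*(\mathbf y\mid do(\mathbf x))=\sum_{t_{D\setminus\mathbf Y}}P(t_D\mid do(\mathbf x))\,L^*[D].\tag{2}$$

The procedure in Figure 1 builds one linear map that takes $L^\omega[A]$ to $L^\omega[D]$ in every stratum. Since the map is linear, it can be applied to the mixture without knowing the labels.

Let $B_0$ be the union of the exposed blocks that meet some pattern. The initial call is $\mathrm{sMIX}(L^*[A],B_0,A)$.

> **function** $\mathrm{sMIX}(f,B,N)$
>
> 1. If $\mathcal K_B=\emptyset$, return $0$.
> 2. If $N\subseteq D$, return $f$.
> 3. If a c-component $C$ of $G[N]$ meets no pattern in $\mathcal K_B$, return $\mathrm{sMIX}(f,B,N\setminus C)$.
> 4. If every node of $N\setminus B$ has a child in $N\cup B$, **FAIL**$(B,N\cup B)$.
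> 5. Take the first $v\in N\setminus B$, in a fixed order, with no child in $N\cup B$. Set $f'=\sum_{t_v}f\,Q[N]/Q[N\setminus v]$.
> 6. If $v$ is in no sheltered block, return $\mathrm{sMIX}(f',B,N\setminus v)$.
> 7. Let $\Delta$ be the sheltered block of $v$. Return $\mathrm{sMIX}(f',B,N\setminus v)+\mathrm{sMIX}(f-f',B\cup\Delta,N\setminus\Delta)$.

**Figure 1** Transport to a mixed target.

The new step is line 7. The difference $f-f'$ receives no contribution from strata that leave $\Delta$ unchanged. Fewer patterns remain in the second call, so line 3 can discard more of the graph. In Example 1 the procedure returns $1+L^*[\{X,Y\}]-L^*[\{X\}]$, which gives (1).

**Theorem 2** (soundness). *If $\mathcal K$ is regular and sMIX does not fail, it returns $L^*[D]$.*

**Theorem 3.** *If sMIX fails, the pair it reports is an s-weave.*

*Proofs.* See the Appendix. ∎

**Corollary 1** (completeness). *For regular $\mathcal K$ and countable domains, the effect is transportable if and only if there is no s-weave. In that case it is computable from $P$, $P^*$ and the single source experiment $do(\mathbf x)$.*

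*Proof.* The equivalence follows from Theorems 1–3. Each set $N$ visited is obtained from $A$ by deleting c-components and childless nodes. By Lemma 1, $Q[N]$ is computable from $P$. The experiment is needed only in (2). ∎

For finite domains, the resulting formula is a weighted average over target records, with signed weights computed from the source alone.

**Corollary 2.** *Suppose $G$ has no bidirected edges, and let $\mathcal K$ be arbitrary. Transport is impossible if and only if there is a path $v_0\to\cdots\to v_k$, with $k\ge1$, $v_0\in\mathbf X$ and $v_1,\dots,v_k\in D$, such that each pair $\{v_i,v_k\}$ lies in some pattern.*

*Proof.* Every family is regular here. Such a path is an s-weave with $B=\{v_k\}$. Conversely, given an s-weave, follow a path within $F$ from $F\setminus D$ to $B$, and keep the part starting at its last node outside $D$. Condition 3 supplies the patterns. ∎

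The setting of [1], in which the whole target shares its new mechanisms, can be combined with ours. It is the case $\mathcal K=\{\emptyset\}$ of the next statement.

**Corollary 3.** *Let $\mathcal K$ be regular. Suppose that all strata also share unknown new mechanisms on a set $S$, and that no c-component of $G$ meets both $S$ and a pattern. Over countable domains, the effect is transportable if and only if there is no s-weave for $\mathcal K$ and none for any $\{\{s\}\}$ with $s\in S$.*

Two features of the classical theory do not survive mixing. Its formulas use only sums, products and quotients of probabilities, and its criterion can be checked in polynomial time.

**Proposition 1.** *In Example 1 with binary variables, no expression built from source probabilities and target observational probabilities by sums, products and quotients equals the effect in all models.*

**Theorem 4.** *For explicitly listed regular families and countable domains, deciding transportability is coNP-complete, even when c-components have at most two nodes. It is decidable in time $2^{|\mathcal K|}$ times a polynomial, and in polynomial time when $G$ has no bidirected edges.*

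*Proofs.* See the Appendix. ∎

**Remark 1.** Regularity cannot be dropped from Corollary 1. Take $X_1\to X_2\to Y$ and $X_1\leftrightarrow Y$, with treatments $X_1,X_2$ and patterns $\{X_1,X_2\}$ and $\{Y\}$. There is no s-weave, since $F$ would contain the c-component $\{X_2\}$, which misses the pattern $\{Y\}$.

Let all variables be signs, and let the hidden variable $U$ be fair. In the source, $X_1$ and $X_2$ are independent fair coins that ignore $U$, and $E[Y\mid x_2,u]=x_2u/2$. Consider two targets.

- The first mixes equally the strata $\epsilon=\pm1$ with $E[X_1\mid u]=\epsilon u/2$ and $E[X_2\mid x_1]=\epsilon x_1/2$.
- The second changes only $Y$, to have mean $1/8$ regardless of its inputs.

Both have $P^*(x_1,x_2,y)=(1+y/8)/8$. Under intervention, their means of $Y$ are $0$ and $1/8$.

An irregular family can be made regular by enlarging its patterns. Any formula then returned is valid for the original family.

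## 6 The minimax bias

An investigator may believe that certain changes are small, or rarely occur together, without being able to exclude them. In this section $G$ is a DAG on $n$ nodes, so all hidden heterogeneity is carried by the strata. Let $p_v$ be the source law of $v$ given its parents.

The target consists of groups $j=1,\dots,m$ with known shares $\pi_j$ and tolerances $a_{jv}\in[0,1]$. Each group is a mixture of strata whose conditional laws $p_v^\omega$ satisfy

$$\left|\,p^\omega_v/p_v-1\,\right|\le a_{jv}$$

at all arguments. Define

$$c(v,w)=\sum_j\pi_j\,a_{jv}\,a_{jw},\qquad \beta=\max_{v_0\to\cdots\to v_k}\ \min_{0\le i<k}c(v_i,v_k).\tag{3}$$

The maximum is over directed paths with $k\ge1$, $v_0\in\mathbf X$ and $v_1,\dots,v_k\in D$. It is zero if there are none. It can be computed by one bottleneck-path calculation for each endpoint.

The *minimax bias* $\mathcal E$ is the infimum, over all procedures with exact access to the distributions in Definition 2, of the worst-case absolute error in $P^*(\mathbf Y\in E\mid do(\mathbf x))$. The worst case is over domains, sources, admissible targets, values $\mathbf x$ and events $E$.

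**Theorem 5.** *For every DAG, every effect and all shares and tolerances as above,*

$$\frac{\beta}{64n}\ \le\ \mathcal E\ \le\ 2\cdot6^n\,\beta .$$

*The upper bound is achieved by sMIX, taking as patterns the sets in which every two distinct nodes satisfy $c(v,w)>\beta$. The lower bound holds already for binary variables.*

*Proof.* See the Appendix. ∎

The constants involve neither the sizes of the domains nor a lower bound on the probabilities. Only the pairwise moments $c(v,w)$ affect the order of the bias. Taking the tolerances to be indicators of patterns shows that Corollary 2 also holds for binary variables.

The theorem applies to a single observational study as well.

**Corollary 4.** *Let a hidden root $U$, with any finite number of values, be a parent of every node of a DAG. Suppose that the conditional laws are positive and that, for known $\gamma_v\in[0,1]$,*

$$P(t_v\mid t_{pa(v)},u)\le(1+\gamma_v)\,P(t_v\mid t_{pa(v)},u')\quad\text{for all }u,u'.$$

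*Up to factors depending only on $n$, the minimax bias of $P(\mathbf y\mid do(\mathbf x))$ from observational data is*

$$\max_{v_0\to\cdots\to v_k}\ \gamma_{v_k}\min_{0\le i<k}\gamma_{v_i},$$

*with the maximum taken as in (3).*

*Proof.* For the upper bound, regard the values of $U$ as strata and take $p_v$ to be the observed conditional law. It is an average of the laws given $u$, so the tolerances $a_v=\gamma_v$ hold. For the lower bound, use Theorem 5 with $a_v=\gamma_v/3$, noting that $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$. ∎

For $X\to Y$, the order is the familiar $\gamma_X\gamma_Y$. For the front-door diagram $X\to M\to Y$, it is

$$\max\{\gamma_X\gamma_M,\ \gamma_Y\min(\gamma_X,\gamma_M)\}.$$

However large the diagram, the order is a product of just two strengths.

## 7 Other perspectives on heterogeneity

The closest work is [1], together with its extension to several sources [3]. Our algorithm uses the c-factor operations of Tian and Pearl [4]. The split in line 7 and the expansion in the proof of Theorem 5 are variants of Hoeffding's decomposition [5].

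The proof of Theorem 1 adapts the parity constructions of [1, 6]. We use addition of integers so that contributions from different strata can cancel. Directed trees with connected hidden structure also characterize the failure of global identifiability in linear models [7].

Kumar and Sinha [8] recover the components of mixtures of interventions, and Gordon et al. [9] recover mixtures with a bounded number of latent classes. Here the number of components is unrestricted, and they need not be recoverable. Zhang et al. [10] model a target distribution as a mixture of observed sources, whereas our strata are never observed separately. Kivva et al. [11] show that the do-calculus is incomplete for a different reason, namely inputs that are marginal distributions.

Sensitivity analysis goes back to Cornfield et al. [12]. The constraint in Corollary 4 is of the type used by Rosenbaum [13]. Ding and VanderWeele [14] give a sharp two-parameter bound for one treatment and one outcome. Frauen et al. [15] give sharp bounds for models with mediators, excluding hidden mediator–outcome confounding. For non-transportable effects, Jalaldoust et al. [16] optimize over compatible models, and Felekis et al. [17] derive certified intervals from approximate transport maps. Theorem 5 does not give sharp constants. It gives an explicit optimal order, with a matching lower bound, for each effect in an arbitrary DAG.

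## 8 Conclusions

Knowing which mechanisms can change together may permit transport to a population whose parts are never observed separately. For regular patterns over countable domains, the s-weave decides when it does. For DAGs with bounded deviations, a weighted form of the same obstruction gives the order of the unavoidable bias.

Three questions remain open. We have no complete criterion for irregular families. With bidirected edges, Theorem 1 uses integer-valued variables, and we do not claim its conclusion for finite domains. Finally, the two constants in Theorem 5 differ by a factor exponential in $n$.

## Appendix: proofs

### Proof of Theorem 1

Let $(B,F)$ be an s-weave, and let $B_1,\dots,B_q$ be the blocks of $B$. We construct a source and a signed combination of strata whose observational law is zero and whose interventional law of $\mathbf Y$ is nonzero. Each variable is a tuple of up to three coordinates. Variables that receive no coordinate are independent fair coins.

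**Step 1: integer coordinates.** Put $Z=F\setminus B$. For $v\in Z$, let $\mathrm{ch}(v)$ be the next node on a shortest directed path to $B$ within $F$. The c-components $C$ of $G[Z]$ are of two kinds.

- $C$ is *tied* if a bidirected edge joins it to $B$. Fix such an edge $s_C\leftrightarrow b_C$, with $s_C\in C$.
- Otherwise $C$ is *free*. It is then a c-component of $G[F]$, so we can fix $K_C\in\mathcal K_B$ and $s_C\in C\cap K_C$.

Let $\lambda(z)=2^{-|z|}/3$ on $\mathbb Z$. Give each $C$ a variable $\xi_C\sim\lambda$. It is private noise of $s_C$ if $C$ is free, and it lies on the edge $s_C\leftrightarrow b_C$ if $C$ is tied.

Choose a bidirected spanning tree of $C$, and put an independent variable with law $\lambda$ on each edge. Count it positively at one endpoint and negatively at the other. Let $e_v$ be the signed sum at $v$, plus $\xi_C$ if $v=s_C$. Then $\sum_{v\in C}e_v=\xi_C$. Solving inward from the leaves shows that $(e_v)_{v\in C}$ has full support on $\mathbb Z^C$.

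For $v\in Z$ and $b\in B$, define

$$R_v=e_v+\sum_{w:\,\mathrm{ch}(w)=v}R_w,\qquad I_b=\sum_{w:\,\mathrm{ch}(w)=b}R_w-\sum_{C\text{ tied}:\,b_C=b}\xi_C .$$

The integer $R_v$ is a coordinate of $v$. The integer $I_b$ is not recorded, but the mechanism of $b$ can compute it. Without intervention, each $e_v$ reaches $B$ exactly once, so

$$\sum_{b\in B}I_b=\sum_{C\text{ free}}\xi_C.\tag{4}$$

**Step 2: sign coordinates.** Fix $i\in\mathbb Z^B$, to be chosen in Step 5. Put independent fair signs on the edges of a bidirected spanning tree of each $B_h$. Give each $b\in B$ a private sign $\eta_b$ with mean $1/2$. The coordinate $\sigma_b$ is the product of $\eta_b$ and the tree signs adjacent to $b$. If $I_b\ne i_b$, it is multiplied by a further private fair sign.

Condition on all the integer noise. The product of the $\sigma_b$ over a nonempty proper subset of $B_h$ has mean zero, because some tree edge leaves that subset. The conditional law of $\sigma$ is therefore

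$$2^{-|B|}\prod_{h=1}^q\Big(1+\theta_h\,\mathbf 1[I_{B_h}=i_{B_h}]\prod_{b\in B_h}\sigma_b\Big),\qquad\theta_h=\prod_{b\in B_h}E\eta_b.\tag{5}$$

**Step 3: relay coordinates.** For $v\in D\setminus\mathbf Y$, let $\mathrm{nx}(v)$ be the next node on a shortest directed path to $\mathbf Y$ within $D$. Give each $v\in D$ the coordinate

$$\tau_v=\eta'_v\,\sigma_v\prod_{w:\,\mathrm{nx}(w)=v}\tau_w .$$

Here $\eta'_v$ is a private sign with mean $1/2$, and $\sigma_v=1$ outside $B$. With or without intervention on $\mathbf X$,

$$\prod_{v\in\mathbf Y}\tau_v=\prod_{b\in B}\sigma_b\prod_{v\in D}\eta'_v.\tag{6}$$

This completes the source. It is positive because $e$, $\eta$ and $\eta'$ are independent and have full support.

**Step 4: strata.** Every $K\in\mathcal K_B$ contains a node of each $B_h$. For $\epsilon\in\{\pm1\}^q$, multiplying $\eta$ at one such node by $\epsilon_h$ replaces $\theta_h$ by $\epsilon_h\theta_h$ in (5). Let $M(\epsilon)$ be the resulting stratum for some fixed pattern in $\mathcal K_B$.

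For free $C$, let $M(\epsilon,C,\pm)$ make this change through nodes of $K_C$, and also replace the law of $\xi_C$ by

$$\lambda^\pm(z)=\lambda(z)\big(1+\max(\pm z,0)\big)/\kappa .$$

This is a positive stratum with pattern $K_C$. By symmetry, the normalizing constant $\kappa$ is the same for both signs. Hence $\kappa(\lambda^+(z)-\lambda^-(z))=z\lambda(z)$.

Form the signed combination

$$\sum_{\epsilon}\Big(\prod_h\epsilon_h\Big)\Big[\kappa\sum_{C\text{ free}}\big(M(\epsilon,C,+)-M(\epsilon,C,-)\big)-\Big(\sum_b i_b\Big)M(\epsilon)\Big].\tag{7}$$

The sum over $\epsilon$ retains only the term of (5) containing every $\theta_h$. Let $\Lambda$ be the source law of the integer noise. With or without intervention on $\mathbf X$, the signed law of the integer noise and $\sigma$ under (7) is a positive constant times

$$\Lambda\cdot\Big(\prod_{b\in B}\sigma_b\Big)\,\mathbf 1[I=i]\,\Big(\sum_{C\text{ free}}\xi_C-\sum_b I_b\Big).\tag{8}$$

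The relay coordinates are generated from $\sigma$ in the same way in every stratum. By (4), the observational law of (7) is zero.

**Step 5: the intervention.** Intervene on $\mathbf X$, setting $R_v=1$ on the nonempty set $\mathbf X\cap F$. By (6) and (8), the integral of $\prod_{v\in\mathbf Y}\tau_v$ under (7) is a positive constant times

$$J(i)=E_\Lambda\Big[\mathbf 1[I=i]\Big(\sum_{C\text{ free}}\xi_C-\sum_b I_b\Big)\Big].$$

The integer variables do not depend on the choice of $i$, and they are integrable. Thus $\sum_iJ(i)=-E_\Lambda\sum_bI_b$.

All integer noises have mean zero, so every $R_v$ has nonnegative mean. The mean is at least $1$ along the chain of chosen children leading from a treatment to $B$. Hence $E_\Lambda\sum_bI_b\ge1$, and we can choose $i$ with $J(i)\ne0$.

**Step 6: two targets.** For each pattern, the coefficients of its strata in (7) sum to zero. Its positive and negative parts therefore have equal mass. Scale (7) by a small positive number. Put the positive parts in one target and the negative parts in another, and fill the remaining share of each pattern with copies of the source.

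The two targets have the prescribed shares, the same source and the same observational law. Their laws of $\mathbf Y$ under $do(\mathbf x)$ differ. ∎

### Proof of Theorem 2

Each recursive call decreases $|N|$. Throughout, $N\subseteq A$, and $B$ is a union of blocks containing $B_0$. The sequence of calls does not depend on $f$, so the output is linear in $f$.

Fix a stratum with pattern $K$, and write $L=L^\omega$. We use two facts. First, $L[C]=1$ if $C\cap K=\emptyset$. Second, $L[C\cup C']=L[C]L[C']$ for disjoint sets with no bidirected edge between them.

**Claim.** *If $K\in\mathcal K_B$ and $h$ depends only on the values of $B$ and its parents, then*

$$\mathrm{sMIX}(h\,L[N],B,N)=h\,L[N\cap D].$$

We use induction on $|N|$. Line 1 does not apply, and the claim is immediate at line 2.

At line 3, $C$ misses $K$ and has no bidirected edge to $N\setminus C$. Deleting it changes neither $L[N]$ nor $L[N\cap D]$.

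At line 5, $v$ is neither in $B$ nor a parent of a node of $N\cup B$. Hence neither $h$ nor $Q[N\setminus v]$ depends on $t_v$. By Lemma 1, the sum converges absolutely and

$$f'=h\,\frac{\sum_{t_v}Q^\omega[N]}{Q[N\setminus v]}=h\,L[N\setminus v].$$

At line 6, either $v\notin D$, or $v$ lies in an exposed block outside $B_0$. Such a block misses $K$. In both cases $L[(N\setminus v)\cap D]=L[N\cap D]$, and induction applies.

At line 7, the first call returns $h\,L[(N\setminus v)\cap D]$. Since $\Delta$ is sheltered,

$$f-f'=h'\,L[N\setminus\Delta],\qquad h'=h\,\big(L[N\cap\Delta]-L[(N\cap\Delta)\setminus v]\big).$$

The function $h'$ depends only on the values of $B\cup\Delta$ and its parents. If $K$ misses $\Delta$, then $h'=0$. Otherwise $K\in\mathcal K_{B\cup\Delta}$, and induction applies. In either case the second call returns

$$h'\,L[(N\setminus\Delta)\cap D]=h\,\big(L[N\cap D]-L[(N\setminus v)\cap D]\big).$$

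Adding the two calls proves the claim.

By regularity, $\mathcal K_{B_0}=\mathcal K$. The claim with $h=1$ shows that the initial call takes $L^\omega[A]$ to $L^\omega[D]$ for every stratum. Averaging over strata proves the theorem. ∎

### Proof of Theorem 3

Suppose line 4 fails, and put $F=N\cup B$. Since line 2 did not apply, $F\not\subseteq D$.

Every node of $F\setminus B$ has a child in $F$. Following children in a finite acyclic graph must therefore lead into $B$. Thus $B$ is nonempty and condition 2 holds.

Each c-component of $G[F]$ contains a block of $B$ or a c-component of $G[N]$. Since lines 1 and 3 did not apply, each of these meets a pattern in $\mathcal K_B$. ∎

### Proof of Corollary 3

Necessity follows from Theorem 1. For the family $\{\{s\}\}$, a mixture of strata is itself a single model, because the label can be included in the private noise of $s$.

For sufficiency, let $V_0$ be the union of the c-components of $G$ that meet $S$, and put $V_1=\mathbf V\setminus V_0$. The stratum label is a hidden parent of nodes in $V_1$ only. By Lemma 1, $P^*$ determines $Q^*[V_0]$ and $Q^*[V_1]$, and

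$$Q^*[D]=Q^*[D\cap V_0]\,Q^*[D\cap V_1].$$

The product $Q[V_0]Q^*[V_1]$ is the observational law of the target with its common changes undone. Applying sMIX to it gives $Q^*[D\cap V_1]$.

Now let $B\subseteq V_0$ be a block. If it misses $S$, then $Q^*[B]=Q[B]$. If it contains $s\in S$, start from $V_0$ and repeatedly delete childless nodes outside $B$ and c-components not containing $B$. By Lemma 1, the target c-factor of the final set $F$ is computable. The pair $(B,F)$ satisfies conditions 2 and 3 for $\{\{s\}\}$, so $F\subseteq D$. Since $F$ is a single c-component containing the block $B$, we have $F=B$. ∎

### Proof of Proposition 1

Every $P^*$ near a positive $P$ can be written as $P\cdot(1+g(x)+g'(x,y))$, where $E_Pg=0$, $E_P[g'\mid x]=0$, and both functions are small. It is the equal mixture of the strata $P\cdot(1+2g)$ and $P\cdot(1+2g')$. Admissible pairs $(P,P^*)$ therefore contain an open set, and any rational formula for the effect coincides with (1) identically.

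An expression of the stated kind is positive at all positive pairs, admissible or not. But (1) is negative at $P(x)=1/4$, $P^*(x)=3/4$, $P(y\mid x)=1/2$ and $P^*(y\mid x)=1/10$. ∎

### Proof of Theorem 4

An s-weave can be checked in polynomial time, so transportability is in coNP.

For hardness, take a CNF formula with $r$ variables and $q$ nonempty clauses. Form the path

$$X\to c_1\to\cdots\to c_r\to a_1\to\cdots\to a_q\to Y_0 .$$

Add a node $Y_\ell$ for each literal $\ell$, and let $\mathbf Y$ consist of these nodes and $Y_0$. For clause $i$, add a node $b_i$, the edge $b_i\leftrightarrow a_i$, and arrows $b_i\to Y_\ell$ for its literals. The patterns are:

- $\{X\}\cup\mathbf Y$;
- $\{b_i\}\cup\mathbf Y$, for each clause $i$;
- $\{c_k\}\cup(\mathbf Y\setminus\{Y_\ell\})$, for each of the two literals $\ell$ of each variable $k$.

No block is exposed, so the family is regular.

In an s-weave, $F$ contains $X$. The first pattern must then belong to $\mathcal K_B$, so $B\subseteq\mathbf Y$. Condition 2 puts the entire path in $F$. Condition 3 at $c_k$ forces $B$ to omit a literal of variable $k$. Condition 3 at $a_i$ forces $b_i\in F$, and then condition 2 puts a literal of clause $i$ in $B$. Thus the formula is satisfiable.

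Conversely, given a satisfying assignment, let $B$ consist of $Y_0$ and the nodes of the true literals. Adding the path and all the $b_i$ gives an s-weave.

For the time bound, enumerate the nonempty subfamilies $\mathcal J\subseteq\mathcal K$. Let $B'$ be the union of the blocks meeting every member of $\mathcal J$. If $(B,F)$ is an s-weave and $\mathcal J=\mathcal K_B$, then $\mathcal K_{B'}=\mathcal J$ and $(B',F\cup B')$ is an s-weave. It therefore suffices to test each nonempty $B'$.

Start from $\mathbf V$ and repeatedly delete nodes violating condition 2 and c-components violating condition 3. No node of $B'$ or of a valid $F$ is ever deleted. Hence an s-weave with first member $B'$ exists exactly when the final set is not contained in $D$.

Without bidirected edges, Corollary 2 reduces the test to one reachability search for each endpoint. ∎

### Proof of Theorem 5

Write $g^\omega_v=p^\omega_v/p_v-1$ and $g^\omega_C=\prod_{v\in C}g_v^\omega$. Let $\bar g_C$ be the target average of $g^\omega_C$. Then $L^*[N]=\sum_{C\subseteq N}\bar g_C$ for every $N$.

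**Upper bound.** Call a set *heavy* if every two distinct nodes in it satisfy $c(v,w)>\beta$. Use the heavy sets as patterns. By (3) and Corollary 2, sMIX does not fail.

Let $T$ be its linear map. The operation in line 5 is an average, so $f\mapsto f'$ and $f\mapsto f-f'$ have norms at most $1$ and $2$ in the supremum norm. Induction on $|N|$ gives $\|T\|\le3^n$.

For heavy $C$, expand

$$g_C^\omega=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}\prod_{v\in C'}(1+g^\omega_v).$$

Each product is the likelihood ratio of a stratum with pattern $C$. By Theorem 2, $T$ takes it to the product over $C'\cap D$. Therefore $T\bar g_C=\bar g_C\,\mathbf 1[C\subseteq D]$.

If $C$ is not heavy, it contains a pair with $c(v,w)\le\beta$. All tolerances are at most $1$, so $|\bar g_C|\le\beta$. Consequently,

$$\big\|TL^*[A]-L^*[D]\big\|_\infty\le2^n(3^n+1)\beta\le2\cdot6^n\beta .$$

Substitute $TL^*[A]$ into (2), fixing arbitrary values outside $D\cup\mathbf X$. The error in the probability of any event obeys the same bound.

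**Lower bound.** Assume $\beta>0$, and take a path $v_0\to\cdots\to v_k$ attaining (3). Continue from $v_k$ within $D$ to some $Y\in\mathbf Y$, along a path of length $l\ge0$.

Let all variables be signs, write $t_i$ for the value of $v_i$, and put $\vartheta=1-1/n$. In the source, each of $v_1,\dots,v_{k-1}$, and each node after $v_k$ on the continuation, has conditional mean $\vartheta$ times the value of its predecessor. All other nodes, including $v_0$ and $v_k$, are fair coins that ignore their parents.

For $0\le i<k$, put $f_i=\vartheta^{k-1-i}t_i/2$. Set $z_0=f_0$, and $z_i=f_i-f_{i-1}$ for $i\ge1$. Each $z_i$ has mean zero under $p_{v_i}$ and satisfies $|z_i|<1$. Moreover, $\sum_iz_i=f_{k-1}$. Put $\delta=\beta/(2k)$.

In the first target, group $j$ is divided equally among strata $(i,\epsilon)$, with $0\le i<k$ and $\epsilon=\pm1$. Such a stratum has only two deviations,

$$g_{v_i}=\epsilon\,a_{jv_i}\,\frac{\beta}{c(v_i,v_k)}\,z_i,\qquad g_{v_k}=\epsilon\,a_{jv_k}\,t_k/2 .$$

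Both respect the tolerances. Averaging over $\epsilon$ removes the linear terms, and so

$$L^*[\mathbf V]=1+\delta\,t_kf_{k-1},\qquad L^*[D]=1+\delta\,t_k(f_{k-1}-z_0).$$

In the second target, group $j$ has the single deviation

$$g_{v_k}=\delta\,\frac{a_{jv_k}}{\bar a}\,t_kf_{k-1},\qquad \bar a=\sum_j\pi_ja_{jv_k}.$$

This respects the tolerance because $\bar a\ge c(v_0,v_k)\ge\beta$. Here $L^*[\mathbf V]=L^*[D]=1+\delta\,t_kf_{k-1}$.

The two targets thus have identical data. Their interventional means of $Y$ differ in absolute value by

$$\delta\,\vartheta^{k-1+l}/2\ \ge\ \delta/8,$$

since $k+l\le n-1$ and $\vartheta^{n-1}>1/4$. Their probabilities of $Y=1$ differ by at least $\beta/(32n)$. Any procedure errs by at least half of this amount on one of them. ∎

## References

1. Bareinboim E, Pearl J. A general algorithm for deciding transportability of experimental results. *Journal of Causal Inference*, 2013. arXiv:1312.7485.
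2. Pearl J, Bareinboim E. Transportability of causal and statistical relations: a formal approach. *AAAI*, 2011.
3. Lee S, Correa JD, Bareinboim E. General transportability: synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.
4. Tian J, Pearl J. A general identification condition for causal effects. *AAAI*, 2002. See also Tian J, *Studies in Causal Reasoning and Learning*, PhD thesis, UCLA, 2002.
5. Hoeffding W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.
6. Shpitser I, Pearl J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
7. Drton M, Foygel R, Sullivant S. Global identifiability of linear structural equation models. *Annals of Statistics*, 2011.
8. Kumar A, Sinha G. Disentangling mixtures of unknown causal interventions. *UAI*, 2021.
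9. Gordon SL, Mazaheri B, Rabani Y, Schulman LJ. Causal inference despite limited global confounding via mixture models. *CLeaR*, 2023.
10. Zhang Y, Liu Y, Zhang Z. Constructing synthetic treatment groups without the mean exchangeability assumption. arXiv:2309.16409.
11. Kivva Y, Novik A, Kiyavash N. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.
12. Cornfield J, et al. Smoking and lung cancer: recent evidence and a discussion of some questions. *Journal of the National Cancer Institute*, 1959.
13. Rosenbaum PR. Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika*, 1987.
14. Ding P, VanderWeele TJ. Sensitivity analysis without assumptions. *Epidemiology*, 2016.
15. Frauen D, Melnychuk V, Feuerriegel S. Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*, 2023. arXiv:2305.16988.
16. Jalaldoust K, Bellot A, Bareinboim E. Partial transportability for domain generalization. *NeurIPS*, 2024. arXiv:2503.23605.
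17. Felekis Y, Giampouras P, Zennaro FM, Damoulas T. Generalised transportability via causal abstractions. arXiv:2608.15645.
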